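# The Distribution of Eigenvector Overlaps in the Two-Matrix Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed correlation function of two coupled Hermitian matrices measures the mean squared overlap of their eigenvectors. We compute the whole distribution of one overlap. For confining potentials and finite $N$, its Mellin transform is given by determinants built on the biorthogonal polynomials, and the overlap of the two top eigenvectors is a mixture of products of independent beta variables. For Gaussian potentials we take the large $N$ limit at the coupling where the eigenvectors begin to mix. In the bulk the density is an explicit elementary function of the overlap, which joins the fidelity susceptibility law to the Porter–Thomas law. At the edge the moments of the limit law are given by Fredholm determinants.

## 1 Introduction and main results

A pair of coupled random matrices is the standard model for a chaotic Hamiltonian observed at two values of an external parameter. The joint statistics of the two spectra have long been understood [11, 18]. Less is known about the relative position of the two eigenbases, although it governs the stability of a state under perturbation [1, 19] and the sensitivity of an eigenvector to noise [7, 9, 22].

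Bertola and Eynard [6] proved that the generating function of the mixed traces $\langle {\rm Tr}\,M_1^pM_2^q\rangle$ equals $1-\det\big({\bf 1}_N-\pi\frac1{x-Q}\frac1{y-P}\pi^t\big)$. Here $Q,P$ are the recursion matrices of the biorthogonal polynomials and $\pi$ projects on the first $N$ of them. This determines the *mean* of the squared overlap of two eigenvectors.

Since $P$ and $Q$ are canonically conjugate, the operator in that determinant is formally $\mathcal N/(\mathcal N+1)$, where $\mathcal N$ is the number operator of a harmonic oscillator. It is natural to ask what $\mathcal N/(\mathcal N+s)$ computes. We show that it computes the moment of order $s$ of the overlap, for every real $s\ge0$. In the bulk of the Gaussian model the dependence on $s$ is simple enough to be inverted in closed form.

### 1.1 Definition and notation

Let $N\ge2$, and let $M_1,M_2$ be $N\times N$ Hermitian matrices with probability measure proportional to
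$$\exp\big[-{\rm Tr}\,(V_1(M_1)+V_2(M_2)-M_1M_2)\big]\,{\rm d}M_1{\rm d}M_2 .\tag{1.1}$$
The potentials are real, continuous and *confining*: $V_1(a)+V_2(b)-ab\ge c(a^2+b^2)-C$ for some $c>0$. The eigenvalues are $x_1>\dots>x_N$ and $y_1>\dots>y_N$, with unit eigenvectors $u_i$ and $v_j$. The *overlaps* are
$$w_{ij}=|u_i^\dagger v_j|^2 .$$
Given the spectra $X,Y$, the matrix $U=[u_i^\dagger v_j]$ has, up to phases, the Itzykson–Zuber law, proportional to $e^{{\rm Tr}\,XUYU^\dagger}{\rm d}U$. We write $\langle\cdot\rangle_{X,Y}$ for this conditional average.

The *Gaussian model* is $V_1(a)=V_2(a)=e^\tau a^2/2$ with $\tau>0$. Each matrix then has the GUE weight $e^{-{\rm Tr}M^2/2\sigma^2}$, where $\sigma^2=1/(2\sinh\tau)$. Moreover $M_2=e^{-\tau}M_1+\sqrt{1-e^{-2\tau}}\,M'$, with $M'$ an independent copy of $M_1$. We study it near $E=2\sigma\sqrt N E_0$ in two regimes, with $t>0$ and $E_0$ fixed:
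$$\begin{aligned}&\text{bulk:}&&\tau=t/N,&&|E_0|<1,&&k:=\sqrt{2t(1-E_0^2)}\,;\\ &\text{edge:}&&\tau=t/N^{1/3},&&E_0=1,&&\nu:=\sqrt{2t}\,.\end{aligned}\tag{1.2}$$
In both regimes the perturbation has entries of asymptotically unit variance, and the level spacing is of order one. In the bulk the level density is $k/\pi$.

### 1.2 Correlation functions

For $s\ge0$ and $|\theta_1|,|\theta_2|\le1$, define $R_s$ by
$$\Big\langle\sum_{i,j}\theta_1^{i-1}\theta_2^{j-1}\,w_{ij}^s\,f(x_i,y_j)\Big\rangle=\iint f(x,y)\,R_s(x,y;\theta_1,\theta_2)\,{\rm d}x\,{\rm d}y .\tag{1.3}$$
The parameters $\theta_1,\theta_2$ record the ranks of the two eigenvalues. When both equal $1$, $R_0$ is the two-level correlation function of [11], and $R_1$ has the mixed traces of [6] as its moments.

Several cases of (1.3) have been treated. At fixed spectra, the case $s=1$ is Morozov's formula [14], proved in [6] from the work of Shatashvili [16]. Integer moments within one row of $U$ appear in the last section of [6]. Eynard and Prats Ferrer [12] computed all polynomial correlators, through matrices whose size grows like $s!$.

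In the bulk limit of the Gaussian model, $R_0$ was found by Simons and Altshuler [18]. The Fourier transform of $R_1$ is the fidelity amplitude, obtained by supersymmetry by Stöckmann and Schäfer [19].

The distribution of the overlap is known at the two ends of the crossover. For an infinitesimal perturbation, $1-w_{ii}$ is proportional to the fidelity susceptibility, whose law was found by Sierant, Maksymov, Kuś and Zakrzewski [17]; see [20] for the edge. For a perturbation much larger than the level spacing, eigenvector components are Gaussian with a Lorentzian variance [5]. To our knowledge no formula for the distribution was available in between.

### 1.3 Bi-orthogonal polynomials

Let $\psi_n=\pi_ne^{-V_1}$ and $\phi_n=\sigma_ne^{-V_2}$, where $\pi_n,\sigma_n$ are polynomials of degree $n$ such that
$$\iint\psi_n(a)\phi_m(b)\,e^{ab}\,{\rm d}a\,{\rm d}b=\delta_{nm}.$$
All our formulæ involve the entire function
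$$\kappa_s(z)=z\int_0^1u^se^{-(1-u)z}\,{\rm d}u=e^{-z}\sum_{h\ge1}\frac{h}{h+s}\,\frac{z^h}{h!}.\tag{1.4}$$
Put $\chi_{x,\theta}(a)=1$ for $a\le x$ and $\chi_{x,\theta}(a)=\theta$ for $a>x$. For $0\le n,m<N$ let
$$T_{nm}=\iint\psi_n(a)\,\chi_{x,\theta_1}(a)\;e^{ab}\,\kappa_s\big((a-x)(b-y)\big)\;\chi_{y,\theta_2}(b)\,\phi_m(b)\,{\rm d}a\,{\rm d}b .\tag{1.5}$$
The integral converges because $|\kappa_s(z)|\le|1-e^{-z}|$ for real $z$.

### 1.4 The main results

The first two results are exact at finite $N$.

**Theorem 1.1.** *For confining potentials and all $s\ge0$,*
$$R_s(x,y;\theta_1,\theta_2)=\det\big[T_{nm}+e^{xy}\psi_n(x)\phi_m(y)\big]-\det\big[T_{nm}\big].\tag{1.6}$$

**Theorem 1.2.** *Fix two simple spectra, and put $a_l=x_1-x_{l+1}$, $b_l=y_1-y_{l+1}$ for $1\le l<N$. Choose integers $1\le h_1<\dots<h_{N-1}$ with probability*
$$\frac{\det[a_l^{h_m}]\,\det[b_l^{h_m}]}{h_1!\cdots h_{N-1}!\;\det[e^{a_lb_m}-1]}.$$
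*Let $\mathcal U_1,\dots,\mathcal U_{N-1}$ be uniform on $[0,1]$, independent of each other and of $h$. Then, under the Itzykson–Zuber law,*
$$w_{11}\ \overset{\rm law}{=}\ \prod_{l=1}^{N-1}\mathcal U_l^{\,1/h_l}.\tag{1.7}$$

This is a Hermitian counterpart of the product formula of Bourgade and Dubach [8] for the Ginibre ensemble. The configuration $h_l=l$ gives the law of an entry of a Haar unitary matrix, in squared modulus.

We come to the principal result. For $k>0$, $\varepsilon\in\mathbb R$ and $\omega=k+{\rm i}\varepsilon$, introduce two constants,
$$\mathcal A=\int_0^{2k}e^{-\omega v+v^2/2}\,{\rm d}v,\qquad \mathcal B=\int_0^{2k}(2k-v)\,e^{-\omega v+v^2/2}\,{\rm d}v,$$
and the following elementary functions of $w\in(0,1)$:
$$\mathcal M=\frac{1}{\sqrt{1-w^2}}\exp\Big(-\frac{k^2w}{1-w}-\frac{\varepsilon^2w}{1+w}\Big),\qquad \eta=\frac{kw}{1-w}-\frac{{\rm i}\varepsilon w}{1+w},\qquad H=|\eta|^2-\frac{w}{1-w^2},$$
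$$F=\mathcal M\,\Big[2\,{\rm Re}(\mathcal A\eta)+|\mathcal A|^2H\Big],\qquad G=\mathcal M\,\Big[4k^2+2\,{\rm Re}\big((2k+\bar\omega\mathcal B)\eta\big)+2H\,{\rm Re}\,\mathcal B\Big].$$

**Theorem 1.3.** *In the bulk regime of the Gaussian model, for every continuous $f$ with compact support in $\mathbb R^2\times[0,1]$,*
$$\lim_{N\to\infty}\Big\langle\sum_{i,j}f(x_i-E,\,y_j-E,\,w_{ij})\Big\rangle=\iiint f(x,y,w)\,\rho_k(x-y,w)\,{\rm d}x\,{\rm d}y\,{\rm d}w,$$
*where*
$$\boxed{\ \rho_k(\varepsilon,w)=\frac1{4\pi^2}\left[\frac Fw+\frac{\partial}{\partial w}\,(F-G)\right]\ }\tag{1.8}$$

The bulk GUE formulæ of Section 1.2 are moments or limits of (1.8), as we check in Section 3.

To state the edge result we need some operators on $L^2(\mathbb R,{\rm d}\alpha)$. Write $(f,g)=\int fg$, let ${}^t$ denote the transpose for this pairing, and let $f\otimes g$ be the map $h\mapsto (g,h)f$. Put
$$e_b(\alpha)=(2/\pi)^{1/4}e^{-(\alpha-b)^2},\qquad \mathcal N=\big(\alpha-\tfrac12\partial_\alpha-x\big)\big(\alpha+\tfrac12\partial_\alpha-y\big),\qquad S_s=s(\mathcal N+s)^{-1}.$$
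Lemma 2.2 shows that $S_s$ exists for $s>0$ and extends continuously to $s=0$. Note that $1-S_s=\mathcal N/(\mathcal N+s)$. To an orthogonal projection $\Pi$ and a family of vectors $r_b$ we attach
$$\Pi_{y,\theta}=\Pi-(1-\theta)\int_y^\infty e_b\otimes r_b\,{\rm d}b,\qquad W_s=\Pi-\Pi_{x,\theta_1}^{\,t}\,(1-S_s)\,\Pi_{y,\theta_2},$$
$$\mathcal R_s(x,y;\theta_1,\theta_2)=\det\big(1-W_s+e^{-(x-y)^2/2}\,r_x\otimes r_y\big)-\det(1-W_s).\tag{1.9}$$
For the edge we set $f_\lambda(\alpha)=\sqrt\nu\,{\rm Ai}(\nu\alpha+\lambda-t^2/4)$ and take
$$\Pi=\int_0^\infty f_\lambda\otimes f_\lambda\,{\rm d}\lambda,\qquad r_b=\frac{\sqrt\nu\,e^{t^3/24}}{(2\pi)^{1/4}}\int_0^\infty e^{-t(\nu b+\lambda)/2}\,{\rm Ai}(\nu b+\lambda)\,f_\lambda\,{\rm d}\lambda .\tag{1.10}$$

**Theorem 1.4.** *With the data (1.10), $W_s$ is of trace class. In the edge regime of the Gaussian model, for fixed $i,j$, the overlap $w_{ij}$ converges in law to a variable $w_{ij}^\infty$ which lies in $(0,1)$ almost surely. For all $s\ge0$,*
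$$\big\langle (w_{ij}^\infty)^s\big\rangle=\iint_{\mathbb R^2}\big[\theta_1^{i-1}\theta_2^{j-1}\big]\,\mathcal R_s(x,y;\theta_1,\theta_2)\,{\rm d}x\,{\rm d}y ,\tag{1.11}$$
*where the bracket extracts a Taylor coefficient.*

Setting $\theta_1=\theta_2=0$ gives the law of the overlap of the two top eigenvectors, for every $t>0$.

## 2 Proofs of formulæ (1.6), (1.7), (1.8) and (1.11)

### 2.1 Moments of one entry for the unitary integral

For integer $s$, the next statement is another form of a special case of the formula in the last section of [6]. Its proof uses the first row of Gel'fand–Tsetlin coordinates, as in [16, 6]. What matters here is that $s$ is arbitrary and enters only through $\kappa_s$.

**Proposition 2.1.** *For simple real spectra, listed in any order, and $s\ge0$,*
$$\langle w_{ij}^s\rangle_{X,Y}\;\det[e^{x_ly_m}]=(-1)^{i+j}e^{x_iy_j}\det\Big[e^{x_ly_m}\kappa_s\big((x_l-x_i)(y_m-y_j)\big)\Big]_{l\ne i,\ m\ne j}.\tag{2.1}$$

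*Proof.* A translation of either spectrum multiplies both sides by the same factor, and a relabelling multiplies them by the same sign. We may therefore assume $x_1<\dots<x_N$, $j=N$ and $x_i=y_N=0$.

Write $\Delta(x)=\prod_{l<m}(x_m-x_l)$ and $y'=(y_1,\dots,y_{N-1})$. We use two classical facts. The first is the Harish-Chandra–Itzykson–Zuber formula [13],
$$\int e^{{\rm Tr}\,XUYU^\dagger}{\rm d}U=c_N\frac{\det[e^{x_ly_m}]}{\Delta(x)\Delta(y)},\qquad c_N=\prod_{p<N}p!\,.$$
The second concerns a uniform unit vector $v\in\mathbb C^N$ [4, 16]. The eigenvalues $\xi_l$ of the compression of $X$ to $v^\perp$ have density $(N-1)!\,\Delta(\xi)/\Delta(x)$ on the set $x_l<\xi_l<x_{l+1}$. The squared modulus of the $i$-th component of $v$ is $\prod_l|\xi_l-x_i|/\prod_{l\ne i}|x_l-x_i|$.

Take for $v$ the last column of $U$. Since $y_N=0$, the integral over the other columns is an Itzykson–Zuber integral of size $N-1$ with spectra $\xi$ and $y'$. The factor $\Delta(\xi)$ cancels, and
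$$\int w_{iN}^s\,e^{{\rm Tr}\,XUYU^\dagger}{\rm d}U=\frac{c_N}{\Delta(x)\Delta(y')}\prod_{l\ne i}|x_l|^{-s}\,\det\Big[\int_{x_l}^{x_{l+1}}|\xi|^se^{\xi y_m}{\rm d}\xi\Big]_{l,m<N}.$$
Adding rows, we replace the intervals of integration by $[x_l,0]$ for $l<i$ and by $[0,x_l]$ for $l>i$. The substitution $\xi=ux_l$ then turns the right side into
$$\frac{(-1)^{i-1}c_N}{\Delta(x)\Delta(y')}\det\Big[x_l\int_0^1u^se^{ux_ly_m}{\rm d}u\Big]_{l\ne i,\ m<N}.$$
Finally $1/\Delta(y')=(-1)^{N-1}y_1\cdots y_{N-1}/\Delta(y)$. Absorbing $y_m$ in the $m$-th column produces the entries $e^{x_ly_m}\kappa_s(x_ly_m)$. ∎

### 2.2 The formulæ at finite $N$

#### 2.2.1 Proof of formula (1.7)

Take $i=j=1$ in (2.1) and divide by the same identity at $s=0$. Up to row and column factors, $e^{x_{l+1}y_{m+1}}$ equals $e^{a_lb_m}$. Hence
$$\langle w_{11}^s\rangle_{X,Y}\,\det[e^{a_lb_m}-1]=\det\Big[\sum_{h\ge1}\frac h{h+s}\frac{a_l^hb_m^h}{h!}\Big]=\sum_{1\le h_1<\dots<h_{N-1}}\frac{\det[a_l^{h_m}]\det[b_l^{h_m}]}{\prod_lh_l!}\prod_l\frac{h_l}{h_l+s},$$
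by the Cauchy–Binet formula. The generalized Vandermonde determinants are positive, because $a_l$ and $b_l$ are positive and increasing. The case $s=0$ shows that the weights of Theorem 1.2 sum to one.

The moment of order $s$ of $\mathcal U^{1/h}$ is $h/(h+s)$. The two sides of (1.7) are thus bounded variables with the same moments. ∎

#### 2.2.2 Proof of formula (1.6)

The unordered eigenvalues have the density [11]
$$\frac1{N!^2}\,\det[\psi_n(x_l)]\,\det[e^{x_ly_m}]\,\det[\phi_n(y_m)].$$
The factor $\theta_1^{i-1}$ in (1.3) equals $\prod_{l\ne i}\chi_{x_i,\theta_1}(x_l)$, which does not refer to the ordering, and likewise for $\theta_2^{j-1}$. The $N^2$ terms of (1.3) therefore contribute equally in unordered variables. We keep the one in which the first variables are marked, and call them $x$ and $y$.

By (2.1), the angular average replaces the middle determinant by $e^{xy}$ times a determinant of size $N-1$. Expand the two outer determinants along the columns containing $x$ and $y$. Then integrate over the other variables with Andréief's identity, once for each spectrum. This yields a factor $(N-1)!^2$, so that
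$$R_s=e^{xy}\sum_{n,m}(-1)^{n+m}\psi_n(x)\phi_m(y)\det\big[T_{n'm'}\big]_{n'\ne n,\ m'\ne m}.$$
This is the change of $\det T$ under the rank one perturbation in (1.6). ∎

### 2.3 The number operator

Let $c=\alpha+\frac12\partial_\alpha$, so that $[c,c^t]=1$ and $\mathcal N=(c^t-x)(c-y)$. The $e_b$ are coherent states:
$$c\,e_b=b\,e_b,\qquad c^te_b=(b+\partial_b)e_b,\qquad (e_a,e_b)=e^{-(a-b)^2/2}.$$
Their span is dense in $L^2$. Let $\Lambda$ denote multiplication by $\sqrt{1+\alpha^2}$.

**Lemma 2.2.** *For real $x,y$, the operator $S_s$ exists for $s>0$ and extends to $s=0$ by $S_0=e_y\otimes e_x/(e_x,e_y)$. For $s\geq0$ the operator $\Lambda S_s\Lambda$ is bounded on $L^2$. It is norm-continuous in $(x,y)$ for fixed $s$, and in $s$ for fixed $(x,y)$. Moreover*
$$\big(e_a,(1-S_s)e_b\big)=e^{-(a-b)^2/2}\,\kappa_s\big((a-x)(b-y)\big).\tag{2.2}$$

*Proof.* Let $\mathcal Q=\{f\in L^2:\alpha f,\,f'\in L^2\}$, with dual $\mathcal Q'$. The operator $c^tc+1$ is an isomorphism from $\mathcal Q$ to $\mathcal Q'$. It differs from $\mathcal N+s$ by a bounded map $\mathcal Q\to L^2$, and $L^2$ embeds compactly in $\mathcal Q'$. Thus $\mathcal N+s$ is Fredholm of index zero for every complex $s$.

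For $f\in\mathcal Q$ the function $\tilde f(a)=(e_a,f)$ is entire, and
$$\big(e_a,(\mathcal N+s)f\big)=(a-x)(\partial_a+a-y)\tilde f+s\tilde f .\tag{2.3}$$
The right side vanishes only for multiples of $(a-x)^{-s}e^{-(a-y)^2/2}$. This function is not entire unless $s\in\{0,-1,-2,\dots\}$. Outside that set $\mathcal N+s$ is therefore invertible, and $S_s:\mathcal Q'\to\mathcal Q$ is continuous in $(x,y,s)$ and holomorphic in $s$.

By the series (1.4), the function $\ell=1-\kappa_s$ satisfies $z(\ell'+\ell)+s\ell=s$. Hence $\tilde f(a)=e^{-(a-b)^2/2}\ell((a-x)(b-y))$ makes the right side of (2.3) equal to $s(e_a,e_b)$. An entire solution of this equation is unique, which proves (2.2) for $s\notin\{0,-1,-2,\dots\}$.

The right side of (2.2) is regular at $s=0$. By density of the coherent states, all negative Laurent coefficients of $S_s$ at $s=0$ vanish. The value of $S_0$ follows from $1-\kappa_0(z)=e^{-z}$. Lastly, $\Lambda$ is bounded from $L^2$ to $\mathcal Q'$ and from $\mathcal Q$ to $L^2$. ∎

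We now specialize to the Gaussian model. Let $\varphi_n$ be the orthonormal Hermite functions for the weight $e^{-a^2/2\sigma^2}$. Mehler's formula reads
$$\sum_{n\ge0}u^n\varphi_n(a)\varphi_n(b)=\frac1{\sigma\sqrt{2\pi(1-u^2)}}\exp\Big(-\frac{(1+u^2)(a^2+b^2)-4uab}{4\sigma^2(1-u^2)}\Big).\tag{2.4}$$
Put $q=e^{-\tau}$, $\gamma=\cosh(\tau/2)$, and
$$\Phi_n(\alpha)=\gamma^{-1/2}\varphi_n(\alpha/\gamma),\qquad \Psi_n(b)=(2\pi q)^{-1/4}q^{-n/2}e^{-b^2\sinh^2(\tau/2)}\varphi_n(b).$$
At $u=\sqrt q$, formula (2.4) becomes
$$\sum_nq^{n/2}\varphi_n(b)\Phi_n=(2\pi q)^{-1/4}e^{-b^2\sinh^2(\tau/2)}e_b,\qquad\text{whence}\qquad\int\Psi_n(b)\,e_b\,{\rm d}b=\Phi_n.$$
The function $\Psi_n(a)e^{-a^2/2}$ is $e^{-V_1(a)}$ times a polynomial of degree $n$. Since the $\Phi_n$ are orthonormal and $e^{ab}=e^{(a^2+b^2)/2}(e_a,e_b)$, we may take $\psi_n=\phi_n=\Psi_ne^{-a^2/2}$. Define
$$\Pi^N=\sum_{n<N}\Phi_n\otimes\Phi_n,\qquad r_b^N=\sum_{n<N}\Psi_n(b)\Phi_n .\tag{2.5}$$
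Then $\Pi^N_{y,\theta}\Phi_m=\int\chi_{y,\theta}(b)\Psi_m(b)e_b\,{\rm d}b$ for $m<N$. By (2.2),
$$T_{nm}=\big(\Pi^N_{x,\theta_1}\Phi_n,\,(1-S_s)\,\Pi^N_{y,\theta_2}\Phi_m\big),\qquad e^{xy}\psi_n(x)\phi_m(y)=e^{-(x-y)^2/2}(\Phi_n,r_x^N)(r_y^N,\Phi_m).$$
The operator $W_s$ built from (2.5) acts within the range of $\Pi^N$ and vanishes on its complement. So Theorem 1.1 says that *$R_s$ equals the expression (1.9) for the data (2.5)*. The operator $S_s$ does not depend on $N$.

### 2.4 The large $N$ limit

From now on $\alpha,b,x,y$ are measured from $E$, which does not change the form of $e_b$ or $\mathcal N$. The limiting data are (1.10) at the edge. In the bulk they are
$$\Pi(\alpha,\alpha')=\int_{-k}^k\frac{{\rm d}p}{2\pi}\,e^{{\rm i}p(\alpha-\alpha')},\qquad r_b(\alpha)=(2\pi)^{-1/4}\int_{-k}^k\frac{{\rm d}p}{2\pi}\,e^{p^2/4+{\rm i}p(\alpha-b)},\tag{2.6}$$
and there we use only $\theta_1=\theta_2=1$, so that $W_s=\Pi S_s\Pi$.

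**Lemma 2.3.** *In both regimes, for each $s\ge0$, the limiting $W_s$ is of trace class and $R_s\to\mathcal R_s$ pointwise. The functions $R_s$ are bounded on compact sets of $(x,y)$, uniformly in large $N$ and in the admitted $\theta_1,\theta_2$. The limit $\mathcal R_s$ is continuous in $s\geq0$.*

*Proof. Step 1: Hermite kernels.* Let $K_n(a,b)=\sum_{m<n}\varphi_m(E+a)\varphi_m(E+b)$ and $d=\big(n-(E+a)^2/4\sigma^2\big)_+$. For $0<v\le1$, formula (2.4) gives
$$K_n(a,a)\le e^{nv}\sum_{m\ge0}e^{-mv}\varphi_m(E+a)^2\le\frac{C}{\sigma\sqrt v}\,e^{nv^3/12+dv}.$$
With $v=1/(n^{1/3}+d)$ this yields, in both regimes,
$$K_n(a,a)\le C\sigma^{-1}(n^{1/3}+d)^{1/2},\qquad K_N(a,a)\le C(1+|a|)^{1/2}.\tag{2.7}$$

For $\beta\ge0$ let $K^\beta_N(a,b)=\sum_{n<N}q^{\beta(N-n)}\varphi_n(E+a)\varphi_n(E+b)$. Locally uniformly in $a,b$,
$$K_N^\beta(a,b)\longrightarrow\begin{cases}\displaystyle\int_{-k}^k\frac{{\rm d}p}{2\pi}\,e^{-\beta(k^2-p^2)/2}e^{{\rm i}p(a-b)}&\text{(bulk)},\\[2ex] \displaystyle\nu\int_0^\infty e^{-\beta t\lambda}{\rm Ai}(\nu a+\lambda){\rm Ai}(\nu b+\lambda)\,{\rm d}\lambda&\text{(edge)}.\end{cases}\tag{2.8}$$
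For $\beta=0$ these are the classical sine and Airy limits of the Hermite kernel [2, 10]. For $\beta>0$ they follow by bounded convergence from
$$K^\beta_N=q^\beta K_N-(1-q^\beta)\sum_{m=1}^{N-1}q^{\beta m}K_{N-m}.$$
In the bulk, the kernels $K_n$ with $\lim n/N<E_0^2$ tend to zero by (2.7).

*Step 2: the projections.* We have $\Pi^N(\alpha,\alpha')=\gamma^{-1}K_N(\alpha_N,\alpha'_N)$, where $\alpha_N=(E+\alpha)/\gamma-E$. This argument tends to $\alpha$ in the bulk and to $\alpha-t^2/4\nu$ at the edge. So the kernel of $\Pi^N$ tends pointwise to that of $\Pi$. By (2.7) and dominated convergence, the Hilbert–Schmidt norms satisfy
$$\|\Lambda^{-1}\Pi^N\|_2^2=\int\frac{\Pi^N(\alpha,\alpha)}{1+\alpha^2}\,{\rm d}\alpha\longrightarrow\|\Lambda^{-1}\Pi\|_2^2<\infty .$$
Pointwise convergence together with convergence of the norms implies convergence in $L^2$. Hence $\Lambda^{-1}\Pi^N\to\Lambda^{-1}\Pi$ in Hilbert–Schmidt norm. Since $\Lambda^{-1}$ has dense range, also $\Pi^N\to\Pi$ strongly.

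*Step 3: the vectors.* Let $\Omega_N(b)=(2\pi q)^{-1/4}q^{-N/2}e^{-(E+b)^2\sinh^2(\tau/2)}$. Then
$$r_b^N(\alpha)=\gamma^{-1/2}\,\Omega_N(b)\,K_N^{1/2}(b,\alpha_N),\qquad\|r_b^N\|^2=\Omega_N(b)^2K_N^1(b,b),$$
the superscripts being values of $\beta$. We have $E^2\sinh^2(\tau/2)=NE_0^2\tanh(\tau/2)$. Consequently $(2\pi)^{1/4}\Omega_N(b)$ tends to $e^{k^2/4}$ in the bulk and to $e^{t^3/24-t\nu b/2}$ at the edge.

By (2.8), $r_b^N\to r_b$ pointwise. By (2.8) and the Plancherel formula for the Fourier or Airy transform, $\|r^N_b\|\to\|r_b\|$. So $r_b^N\to r_b$ in $L^2$, with norms locally bounded in $b$.

At the edge, the expression for $\Omega_N$ and (2.7) give $\|r_b^N\|\le Ce^{-b/C}$ for $b\ge0$ and large $N$. The trace norm of $e_b\otimes r$ is $\|r\|$. Therefore $C_y^N=\int_y^\infty e_b\otimes r^N_b\,{\rm d}b$ converges in trace norm, and its trace norm is locally bounded in $y$.

*Step 4: the determinants.* Write
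$$W_s=(1-\theta_1)C_x^t\Pi+(1-\theta_2)\Pi C_y-(1-\theta_1)(1-\theta_2)C_x^tC_y+(\Lambda^{-1}\Pi_{x,\theta_1})^t\,(\Lambda S_s\Lambda)\,(\Lambda^{-1}\Pi_{y,\theta_2}).$$
In the bulk only the last term is present. By Steps 2 and 3 and Lemma 2.2, each term converges in trace norm, with locally uniform bounds, and its limit is continuous in $s$. The Fredholm determinant is continuous for the trace norm and bounded on bounded sets. ∎

#### 2.4.1 Proof of formula (1.11)

Let $\mathcal R_s^{ij}$ be the Taylor coefficient in (1.11). By Cauchy's formula, the conclusions of Lemma 2.3 pass to these coefficients. The inequality $0\le\mathcal R_s^{ij}\le\mathcal R_0^{ij}$ is inherited from finite $N$.

The variables $x_i-E$ and $y_j-E$ are tight, since the rescaled $i$-th largest GUE eigenvalue converges in law [21]. Let $(x^\infty,y^\infty,w^\infty)$ be a subsequential limit of $(x_i-E,y_j-E,w_{ij})$. By dominated convergence, for $f$ continuous with compact support,
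$$\big\langle (w^\infty)^sf(x^\infty,y^\infty)\big\rangle=\iint f\,\mathcal R_s^{ij}\,{\rm d}x\,{\rm d}y,\qquad s\ge0,$$
where $(w^\infty)^0=1$. Integer values of $s$ determine the limit, so the whole sequence converges. Letting $f$ increase to $1$ gives (1.11).

As $s\downarrow0$, the left side tends to $\langle{\bf 1}_{w^\infty>0}\,f\rangle$ and the right side tends to $\iint f\mathcal R_0^{ij}=\langle f\rangle$. Thus $w_{ij}^\infty$ has no atom at $0$. It has none at $1$ either, because $w_{ij}\le1-w_{i+1,j}$. ∎

#### 2.4.2 Proof of formula (1.8)

In Appendix A we evaluate (1.9) for the data (2.6). For $s>0$ and $\varepsilon=x-y$ the result is
$$4\pi^2\,\mathcal R_s=\int_0^1w^{s-1}\big[(1-s)F+sG\big]\,{\rm d}w .\tag{2.9}$$
The functions $F$ and $G$ are smooth on $[0,1]$ and vanish to all orders at $w=1$, and $F(0)=0$. An integration by parts gives $\mathcal R_s=\int_0^1w^s\rho_k(\varepsilon,w)\,{\rm d}w$. By continuity this also holds at $s=0$.

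Lemma 2.3 now proves Theorem 1.3 for the test functions $f(x,y)w^s$ with $s=0,1,2,\dots$. The case $s=0$ bounds the mass of compact sets, so the Weierstrass approximation theorem gives the general case. ∎

## 3 Conclusions

Formula (1.8) can be compared with four results that were obtained by other methods.

* At $s=0$ the operator $S_0$ has rank one, and we recover the parametric correlation function of [18]:
$$\int_0^1\rho_k\,{\rm d}w=\frac{k^2}{\pi^2}+\frac1{\pi^2}\int_0^ke^{p^2/2}\cos(p\varepsilon)\,{\rm d}p\int_k^\infty e^{-p^2/2}\cos(p\varepsilon)\,{\rm d}p .$$
* At $s=1$, formula (A.4) reduces to
$$\int_0^1 w\,\rho_k\,{\rm d}w=\frac1{2\pi^2}\,{\rm Re}\int_0^\infty(2k+\mathcal Bv)\,e^{-\omega v-v^2/2}\,{\rm d}v .$$
Up to normalization, its Fourier transform in $\varepsilon$ is the fidelity amplitude of [19, eq. (65)], with perturbation strength $4k^2$.
* As $k\to0$ one has $\mathcal A-2k-\bar\omega\mathcal B\sim-\frac83k^3$ and $|\mathcal A|^2-2\,{\rm Re}\,\mathcal B\sim-\frac43k^4$. This gives
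$$\pi k\,\rho_k(\varepsilon,1-k^2v)\longrightarrow\frac{e^{-\varepsilon^2/2}}{\sqrt{2\pi}}\cdot\frac{e^{-1/v}}{3\sqrt\pi\,v^{5/2}}\Big(\frac34+\frac1v+\frac1{v^2}\Big).$$
The second factor is the fidelity susceptibility law of [17].
* As $k\to\infty$ with $\varepsilon/k$ fixed, the term $4k^2\mathcal M$ of $G$ dominates, and
$$\frac{\pi^2}{k^2|\omega|^2}\,\rho_k\big(\varepsilon,v/|\omega|^2\big)\longrightarrow e^{-v}.$$
This is the Porter–Thomas law with the Lorentzian mean $1/(k^2+\varepsilon^2)$.

The large $N$ limits have been proved only for Gaussian potentials. We expect (1.8) to be universal in the unitary class, since for other potentials the kernel $\kappa_s$ in (1.5) is unchanged, but we have not proved this.

Our formulæ also concern one overlap at a time. The joint law of entries in different rows and columns of $U$ remains to be found. It would be of interest as well to relate (1.11) to the eigenvector laws found by Bao and Wang [3] for critical perturbations of finite rank, which rest on the same interlacing identity as Proposition 2.1.

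## A Equivalence of eq. (1.9) in the bulk and eq. (2.9)

Fix $s>0$. By translation invariance we may take $x=\varepsilon/2$ and $y=-\varepsilon/2$. Pass to the Fourier variable $p$ and put $\zeta=p-{\rm i}\varepsilon$. Then $\Pi$ becomes the indicator of the segment $I$ from $\zeta_-=-\omega$ to $\zeta_+=\bar\omega$, and
$$\mathcal N=-\partial_\zeta^2+\frac{\zeta^2}4-\frac12=e^{-\zeta^2/4}\,\mathcal L\,e^{\zeta^2/4},\qquad\mathcal L=-\partial_\zeta^2+\zeta\partial_\zeta .$$
The rank one term in (1.9) has the kernel $(2\pi)^{-3/2}e^{\zeta^2/4}e^{\zeta'^2/4}$ on $I\times I$.

Let $D=\det(1-W_s)$. If $D\ne0$, then
$$(2\pi)^{3/2}\,\mathcal R_s=D\int_Ie^{\zeta^2/4}f\,{\rm d}\zeta,\qquad f=(1-W_s)^{-1}\big({\bf 1}_I\,e^{\zeta^2/4}\big).\tag{A.1}$$

**The Green function.** Put $J[g]=e^{-\zeta^2/2}g'$, so that $\mathcal Lg=-e^{\zeta^2/2}J[g]'$. The equation $(\mathcal L+s)g=0$ has the solutions
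$$g_R(\zeta)=\big(\sqrt{2\pi}\,\Gamma(s)\big)^{-1/2}\int_0^\infty v^{s-1}e^{-v^2/2-\zeta v}\,{\rm d}v,\qquad g_L(\zeta)=g_R(-\zeta).$$
They are bounded as $p\to+\infty$ and $p\to-\infty$ respectively. Evaluation at $\zeta=0$ shows that $g_RJ[g_L]-g_LJ[g_R]=1$. Hence $(\mathcal N+s)^{-1}$ has the kernel $e^{-(\zeta^2+\zeta'^2)/4}g_L(\zeta_<)g_R(\zeta_>)$, the two points being ordered by their real parts.

Denote by $g_-,J_-$ the values of $g_L,J[g_L]$ at $\zeta_-$, and by $g_+,J_+$ those of $g_R,J[g_R]$ at $\zeta_+$. With $\mathcal E=e^{\omega^2/2}$, put
$$A=\int_Ie^{\zeta^2/2}{\rm d}\zeta=\mathcal E\mathcal A,\qquad B=\int_I(\zeta_+-\zeta)\,e^{\zeta^2/2}{\rm d}\zeta=\mathcal E\mathcal B.$$
The reflection $p\to-p$ shows that $A$ is real and that $\bar B=\int_I(\zeta-\zeta_-)e^{\zeta^2/2}{\rm d}\zeta=2kA-B$.

**The determinant.** We follow the argument of Jost and Pais [15]. After conjugation by $e^{\zeta^2/4}$, the operator $W_s$ on $L^2(I)$ is the sum of the rank one kernel $s\,g_L(\zeta)g_R(\zeta')e^{-\zeta'^2/2}$ and a Volterra operator $V$ supported on $p'<p$. As $V$ is of trace class and quasi-nilpotent, $\det(1-V)=1$. So
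$$D=1-s\int_Ig_R\,\hat g\,e^{-\zeta^2/2}{\rm d}\zeta,\qquad\hat g=(1-V)^{-1}g_L .$$
The function $\hat g$ solves $\mathcal L\hat g=0$ with the Cauchy data of $g_L$ at $\zeta_-$. Thus $J[\hat g]=J_-$ and $\hat g(\zeta_+)=g_-+AJ_-$. The quantity $g_RJ[\hat g]-\hat gJ[g_R]$ equals $1$ at $\zeta_-$ and has derivative $-s\,g_R\hat g\,e^{-\zeta^2/2}$. Its value at $\zeta_+$ is therefore
$$D=J_-g_+-g_-J_+-AJ_-J_+ .\tag{A.2}$$

This expression is entire in $\varepsilon$. It is nonzero at $\varepsilon=0$, because there $1-S_s$ is nonnegative and its kernel is spanned by a Gaussian, which is not in the range of $\Pi$. Both sides of (2.9) are continuous in $\varepsilon$, so we may assume $D\ne0$.

**The rank one term.** Let $g=e^{\zeta^2/4}(\mathcal N+s)^{-1}f$, with $f$ as in (A.1). This function is $C^1$. It equals $\lambda_-g_L$ to the left of $I$ and $\lambda_+g_R$ to the right, for some constants $\lambda_\pm$. On $I$ we have
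$$e^{\zeta^2/4}f=e^{\zeta^2/2}+sg,\qquad\mathcal Lg=e^{\zeta^2/2},$$
and so $J[g]'=-1$. Integrating twice across $I$,
$$\lambda_-J_--\lambda_+J_+=2k,\qquad\lambda_+g_+-\lambda_-g_-=\lambda_-J_-A-\bar B .$$
The solution of this system is
$$D\lambda_-=2kg_+-\bar BJ_+,\qquad D\lambda_+=2kg_-+BJ_- .\tag{A.3}$$
Since $(\zeta g-g')'=g+e^{\zeta^2/2}$ on $I$, the integral in (A.1) equals $(1-s)A+s\,[\zeta g-g']_{\zeta_-}^{\zeta_+}$. With (A.3) we obtain
$$(2\pi)^{3/2}\mathcal R_s=(1-s)AD+s\Big[(2kg_-+BJ_-)(\bar\omega g_+-\bar{\mathcal E}J_+)+(2kg_+-\bar BJ_+)(\omega g_-+\mathcal EJ_-)\Big].\tag{A.4}$$

**Inversion of the Mellin transform.** The right side of (A.4) is bilinear in $(g_-,J_-)$ and $(g_+,J_+)$. It is therefore linear in one value of the Green function and its derivatives.

For $\varepsilon=0$ the operator $\mathcal N$ is self-adjoint and $(\mathcal N+s)^{-1}=\int_0^1w^{s-1}w^{\mathcal N}{\rm d}w$. Mehler's formula then gives, for real $\zeta<\zeta'$,
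$$\sqrt{2\pi}\;g_L(\zeta)\,g_R(\zeta')=\int_0^1\frac{w^{s-1}}{\sqrt{1-w^2}}\exp\Big(\frac{w\,\zeta\zeta'}{1+w}-\frac{w^2(\zeta'-\zeta)^2}{2(1-w^2)}\Big)\,{\rm d}w .$$
Both sides are holomorphic in the region $|\arg(\zeta'-\zeta)|<\pi/4$. The identity therefore holds there, and it may be differentiated.

At $(\zeta,\zeta')=(\zeta_-,\zeta_+)$ the integrand is $w^{s-1}\mathcal M$. The derivatives of the exponent in $\zeta$ and $\zeta'$ are $\eta$ and $-\bar\eta$, and its mixed derivative is $w/(1-w^2)$. Hence
$$\sqrt{2\pi}\,\big(g_-g_+,\ J_-g_+,\ g_-J_+,\ J_-J_+\big)=\int_0^1w^{s-1}\mathcal M\,\Big(1,\ \frac\eta{\mathcal E},\ -\frac{\bar\eta}{\bar{\mathcal E}},\ -\frac H{|\mathcal E|^2}\Big)\,{\rm d}w .$$
Substitution in (A.2) gives $\sqrt{2\pi}\,AD=\int_0^1w^{s-1}F\,{\rm d}w$. The square bracket in (A.4) expands to
$$4k^2g_-g_++(2k\mathcal E+\bar\omega B)\,J_-g_+-(2k\bar{\mathcal E}+\omega\bar B)\,g_-J_+-(B\bar{\mathcal E}+\bar B\mathcal E)\,J_-J_+ ,$$
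and $\sqrt{2\pi}$ times this is $\int_0^1w^{s-1}G\,{\rm d}w$. This proves (2.9). ∎
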